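\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Heterogeneous Live Streaming:\\ A One-Schedule Proof of Mathieu's Delay Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stream of $s$ chunks per second and a fully connected set of peers, sorted by upload bandwidth, with no download limit. Mathieu showed in 2009 that the stream can be delivered with delay at most $2E/s$ if the peers of ranks $E,2E,\ldots$ can spread one chunk among themselves within $E/s$ seconds, and if the average bandwidth exceeds $s$ by an explicit margin.

We give a simpler proof. We build one schedule for one chunk, and reuse it for every chunk by shifting the labels of the peers. The same argument covers the many-to-one model, where partial uploads add up, and the one-to-one and one-to-$c$ models. It needs a smaller bandwidth margin, and it avoids a step of the original proof that can fail when $E$ does not divide the number of peers.
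\end{abstract}

\section{Introduction}

In chunk-based live streaming, a peer must download a whole chunk before forwarding it, and successive chunks compete for the same upload links. When the peers have unequal bandwidths, being able to spread one chunk quickly does not imply being able to spread a stream quickly.

Mathieu~\cite{mathieu} illustrated this with the following kind of system. Take $N$ peers and a stream of rate $s$ whose source provides $n_0$ copies of each chunk. Give one peer the bandwidth $(N-n_0-1)s$, and let the others share evenly a total that is large but independent of $N$. The first peer spreads one chunk in about $1/s$ seconds. However, it cannot keep supplying $N-n_0$ copies per chunk, so some other peer must upload. If chunks are sent whole, this takes time $\Omega(N)$.

The main result of~\cite{mathieu} gives conditions under which a single-chunk scheme does extend to a stream. It is stated there as Theorem~5 for the many-to-one model and as Theorem~6 for the other models, and it is the subject of this paper.

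\subsection{Contribution}

We prove both theorems by one argument in two steps. Let $T=E/s$. First, the hypotheses allow the peers $E,2E,\ldots$ to deliver one chunk to \emph{everybody}, each of them uploading within a single window of length $T$. Second, chunk $j$ follows this same schedule with all labels lowered by $j \bmod E$. Lowering a label can only make an uploader faster, and each peer is called once every $T$ seconds at most, so its windows never overlap.

No outside result is used, and nothing needs to be known about optimal single-chunk schemes.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:related} reviews earlier work. The two steps are carried out in Sections~\ref{sec:single} and~\ref{sec:stream}. Section~\ref{sec:conclu} sums up.

\section{Model}
\label{sec:model}

We use the setting of~\cite{mathieu}.

\subsection{Chunks and capacities}

There are $N$ peers, with upload bandwidths $u_1\geq\dots\geq u_N\geq 0$ measured in chunks per second. We put $u_i=0$ for $i>N$, $U_k=u_1+\dots+u_k$ and $\bar u=U_N/N$. Every peer can reach every other, and downloads are unconstrained. A peer may upload data from a chunk only once it holds all of that chunk.

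\subsection{Collaborations}

Peers upload through \emph{links}. A link carries one transfer at a time, and a link of rate $r$ needs $x/r$ seconds for a transfer of size $x$.

\paragraph{Many-to-one, or $(\infty/1)$.} Peer $i$ has one link, of rate $u_i$. A transfer may carry any piece of a chunk, so the contributions of several senders add up. As in the proof of \cite[Theorem~5]{mathieu}, a contribution counts even if its sender stops before the receiver has the whole chunk.

\paragraph{One-to-$c$, or $(1/c)$.} Peer $i$ has $c$ links, each of rate $u_i/c$, and every transfer carries a whole chunk. The case $c=1$ is the one-to-one model.

\medskip
To treat the models together, we set $w=0$ for $(\infty/1)$ and $w=c$ for $(1/c)$.

\subsection{Diffusion delays}

In the single chunk problem, the source gives the chunk at time $0$ to $n_0\leq N$ peers of our choice. A set $S$ of peers \emph{diffuses a chunk within $d$} if, using only transfers inside $S$, all its members can hold the chunk by time $d$. The initial copies are placed in $S$; if $n_0>|S|$, the spare ones go to other peers.

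In the stream problem, chunk $j=0,1,2,\ldots$ is given to $n_0$ peers of our choice at time $j/s$. The delay $\tilde D$ is the least time within which every chunk can be brought to all $N$ peers, counted from its injection.

\section{Related work}
\label{sec:related}

The closest work is Mathieu's own proof~\cite[\S5.3]{mathieu}, and we know of no other proof of the result. Two of its ideas are kept here: the residue classes modulo $E$ take charge of the chunks in turn, and their capacity is counted over a period $E/s$, with a rounding loss of at most $c$ chunks per peer in the $(1/c)$ model. The differences are listed in \S\ref{sec:compare}.

Reusing one diffusion tree with permuted peers is standard for homogeneous systems. It underlies Liu's snowball streaming~\cite{liu} and its periodic form due to Luo~\cite{luo}; see also the delay bounds of Bianchi et al.~\cite{bianchi}. Mathieu~\cite[\S3]{mathieu} recalls this technique and sets it aside as unsuited to heterogeneous systems. Our observation is that it still applies if each uploader is replaced by a peer that is at least as fast.

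Letting each peer forward in only one of several trees is the principle of SplitStream~\cite{splitstream}. Rounding a sorted list block by block, as in Equation~\eqref{eq:blocks} below, is the linear grouping of Fernandez de la Vega and Lueker~\cite{fvl}.

\section{Single chunk diffusion}
\label{sec:single}

We first extend a diffusion inside a set $S$ to the whole system, keeping the work of each uploader in one window.

\begin{lemma}
\label{lem:window}
In either model, suppose that $S$ diffuses a chunk within $d\leq T$, and that
\begin{equation}
T\sum_{i\in S}u_i\;\geq\; N-n_0+w|S|.
\label{eq:budget}
\end{equation}
Then one chunk can be delivered to all $N$ peers in such a way that only peers of $S$ upload, and each $i\in S$ uploads only during a window $[t_i,t_i+T)$ with $0\leq t_i\leq d$.
\end{lemma}

\begin{proof}
Take the given scheme for $S$, with redundant deliveries removed, and let $t_i\leq d$ be the time at which $i$ obtains the chunk.

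Give each link of $S$ a budget of $Tr$ chunks, where $r$ is its rate, rounded down in the $(1/c)$ model. The given scheme respects these budgets, since it lasts at most $T$. Rounding costs at most $w|S|$ in all, so by~\eqref{eq:budget} the budgets add up to at least $N-n_0$, the volume needed to serve every peer. The unspent budgets therefore cover the copies still missing outside $S$. Share these copies among the links accordingly, as new transfers. In the $(1/c)$ model the unspent budgets are integers, so no chunk is split.

Now let each link of $i$ start at time $t_i$ and perform, without pause, its old transfers in their original order and then its new ones. By its budget, it finishes by $t_i+T$. No old transfer takes place later than before, so each $i\in S$ still holds the chunk at time $t_i$, and the schedule is valid.
\end{proof}

\paragraph*{Remark (not needed in the sequel).} In the $(\infty/1)$ model the best $d$ is explicit. If the $k$ fastest peers of $S$ have total bandwidth $V_k>0$, it equals $\sum_{k=n_0}^{|S|-1}1/V_k$ \cite[Theorem~1]{mathieu}. Indeed, let $x(t)$ be $n_0$ plus the volume uploaded by time $t$. While $k\leq x<k+1$, at most $k$ peers hold the chunk, so $x$ grows at rate at most $V_k$. This gives the lower bound. It is attained by starting from the fastest peers and letting all holders serve the fastest remaining peer.

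If Lemma~\ref{lem:window} is applied to that scheme, the other peers can be served one after another from time $d$, each by all the links that have budget left. The senders to a given receiver then start together and some stop early, just as in~\cite{mathieu}.

\section{Stream of chunks diffusion}
\label{sec:stream}

\subsection{The delay bound}

\begin{theorem}
\label{thm:main}
In the $(\infty/1)$ model ($w=0$) or the $(1/c)$ model ($w=c$), let $1\leq E\leq N$ be an integer and let $S=\{E,2E,\ldots,\lfloor N/E\rfloor E\}$. Suppose that
\begin{enumerate}
\item $S$ diffuses a chunk within $d\leq E/s$;
\item $U_N-U_{E-1}\geq s\,(N-n_0+w|S|)$.
\end{enumerate}
Then $\tilde D\leq d+E/s\leq 2E/s$.
\end{theorem}

\begin{proof}
Let $T=E/s$. As the bandwidths are sorted,
\begin{equation}
E\sum_{i\in S}u_i\;\geq\;\sum_{i\in S}(u_i+u_{i+1}+\dots+u_{i+E-1})\;=\;U_N-U_{E-1}.
\label{eq:blocks}
\end{equation}
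So~\eqref{eq:budget} holds, and Lemma~\ref{lem:window} gives a schedule that serves every peer by time $d+T$.

Write $j=qE+g$ with $0\leq g<E$. For chunk $j$, use that schedule with all start times postponed by $j/s$, and with peer $i-g$ (modulo $N$) in the role of peer $i$. For $i\in S$ we have $1\leq i-g\leq i$, hence $u_{i-g}\geq u_i$. No transfer takes longer than planned, so chunk $j$ reaches every peer within $d+T$.

Different chunks never compete for a link. A peer can be written as $i-g$, with $i\in S$ and $0\leq g<E$, in at most one way. It then uploads only the chunks $qE+g$, $q\geq 0$, and it does so in the disjoint windows $g/s+t_i+[qT,(q+1)T)$.
\end{proof}

\begin{corollary}[Theorems 5 and 6 of~\cite{mathieu}]
\label{cor:mathieu}
In either model, let $E$ be a positive integer such that the peers $E,2E,\ldots,\lfloor N/E\rfloor E$ diffuse a chunk within $E/s$, and
\begin{equation}
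\bar u\;\geq\; s\Bigl(1+\frac wE\Bigr)+E\,\frac{U_{E-1}}{N}.
\label{eq:original}
\end{equation}
Then $\tilde D\leq 2E/s$.
\end{corollary}

\begin{proof}
We have $E\leq N$, since otherwise~\eqref{eq:original} would give $\bar u\geq s+E\bar u$. Multiplying~\eqref{eq:original} by $N$ gives $U_N-EU_{E-1}\geq s(N+wN/E)$, which implies the second condition of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Comparison with the original proof}
\label{sec:compare}

The proof in~\cite{mathieu} runs a fastest diffusion inside each of the $E$ residue classes, followed by a second phase towards the other classes. Three of its components are no longer needed.
\begin{itemize}
\item \emph{Separate schedules for the classes.} The original argument compares $E$ optimal diffusions, and asserts that the class of $E$ is the slowest. This can be false when $E$ does not divide $N$, because another class then has one more member (see \S\ref{sec:example}). Here there is one schedule, and the last $N\bmod E$ peers never upload.
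\item \emph{Rules for switching between chunks.} The original peers must break off, or stay idle, according to their part in the diffusion of a later chunk. Here the schedule is built for one chunk in isolation, and the absence of conflicts follows from the length of the windows.
\item \emph{A second algorithm for $(1/c)$.} The original algorithm has to be modified for that model. Here the models differ only in the rounding of the budgets.
\end{itemize}
In addition, the term $EU_{E-1}$ in the bandwidth requirement drops to $U_{E-1}$.

\subsection{Example}
\label{sec:example}

Take the $(1/1)$ model with $N=17$, $n_0=s=1$, $E=2$ and all $u_i=7/4$. A transfer lasts $\tau=4/7$. The eight even peers diffuse a chunk in $3\tau<2$, and~\eqref{eq:original} reads $7/4\geq 29/17$, so Corollary~\ref{cor:mathieu} applies. Yet the nine odd peers need $4\tau>2$, so their internal diffusion does not fit in one period, as the original proof requires.

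In Lemma~\ref{lem:window}, each even peer has a budget of $\lfloor 7/2\rfloor=3$ transfers. One resulting schedule is the following.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Peer $i$ & $t_i$ & Old transfers to & New transfers to\\
\hline
$2$ & $0$ & $4,6,10$ & none\\
$4$ & $\tau$ & $8,12$ & $1$\\
$6$ & $2\tau$ & $14$ & $3,5$\\
$8$ & $2\tau$ & $16$ & $7,9$\\
$10,12,14,16$ & $3\tau$ & none & $i+1$\\
\hline
\end{tabular}
\end{center}
Even chunks follow this table, and odd chunks follow it with all labels lowered by one modulo $17$. Every chunk is delivered in $5\tau=20/7$ seconds, below the bound $2E/s=4$.

\section{Conclusion}
\label{sec:conclu}

Under Mathieu's two conditions, the delay bound $2E/s$ follows from one single-chunk schedule and its cyclic shifts, in all the collaboration models of~\cite{mathieu}. Heterogeneity enters only through the ordering of the bandwidths, which gives Equation~\eqref{eq:blocks} and ensures that a shift never slows an uploader down.

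\begin{thebibliography}{9}

\bibitem{bianchi}
G.~Bianchi, N.~Blefari Melazzi, L.~Bracciale, F.~Lo Piccolo, and S.~Salsano.
Fundamental delay bounds in peer-to-peer chunk-based real-time streaming systems.
In \emph{21st International Teletraffic Congress}, 2009. arXiv:0902.1394.

\bibitem{splitstream}
M.~Castro, P.~Druschel, A.-M. Kermarrec, A.~Nandi, A.~Rowstron, and A.~Singh.
SplitStream: high-bandwidth multicast in cooperative environments.
In \emph{19th ACM Symposium on Operating Systems Principles}, 2003.

\bibitem{fvl}
W.~Fernandez de la Vega and G.~S. Lueker.
Bin packing can be solved within $1+\varepsilon$ in linear time.
\emph{Combinatorica}, 1:349--355, 1981.

\bibitem{liu}
Y.~Liu.
On the minimum delay peer-to-peer video streaming: how realtime can it be?
In \emph{ACM Multimedia}, 2007.

\bibitem{luo}
J.~Luo.
SNAP: SNowbAll multi-tree Pushing for peer-to-peer media streaming.
arXiv:1009.2282, 2010.

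\bibitem{mathieu}
F.~Mathieu.
Heterogeneity in distributed live streaming: blessing or curse?
Research Report RR-OL-2009-09-001, Orange Labs, 2009. arXiv:0909.1792.

\end{thebibliography}

\end{document}
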